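# FastSLAM 2.0 with One Particle: A Short Convergence Proof for Unbiased Starts, and What Fails for Biased Ones

Claude

*Autonomous unpublished manuscript*

## Abstract

In [7], Montemerlo et al. state that single-particle FastSLAM 2.0 converges in expectation on linear SLAM problems, provided one feature is known and every feature is observed infinitely often. The statement leaves the initialization open. We prove it in a few lines, for arbitrary noise covariances and any fixed order of observations, when the initial estimates are unbiased. The same proof allows any initial pose if the map starts empty and the known feature is used to translate the output. For the original filter with arbitrary initial errors, the statement is false, even with two features on a line. We repair it for constant noise covariances, and more generally for uniformly bounded, nondegenerate ones with common axes, by adding a divergent-series condition on the observation times.

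## 1 Introduction

In simultaneous localization and mapping (SLAM), a vehicle estimates its own pose together with the positions of $N$ features. The Kalman filter has a convergence theory for the linear version of this problem [4], but its updates cost time quadratic in $N$. FastSLAM 2.0 [7] with one particle updates in constant time, and the main theorem of [7] asserts that it also converges.

The argument in [7] uses three lemmas that compare the magnitudes of pose and feature errors, and then follows the largest feature error over time. We know of no other proof. The longer accounts [6; 11], as we recall them, take the same route, and add that without a known feature the map is correct up to a common offset. Theorem 1(b) below is a form of that remark.

One related line of work asks whether SLAM filters report their uncertainty correctly. Julier and Uhlmann [5] gave a counterexample for the extended Kalman filter with a range-bearing sensor, and Bailey et al. [1] showed experimentally that FastSLAM becomes overconfident. Our concern is the mean error in the linear model.

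A second line studies repeated averaging [3]. Its standard method shows that an extreme value is monotone, bounds the progress over a window of time, and sums the bounds; see [2] and [8, Proposition 1]. It is also known that influences of finite total weight need not produce agreement [10; 9, Section 3.2]. We borrow both ideas for biased starts, and prove what we need.

Our proof for unbiased starts rests on one observation. Each update changes the expected errors by a matrix times the *difference* of two of them. So expected errors that start equal stay equal. No comparison of magnitudes and no limiting argument is needed.

The argument of [7] aims at more, namely that arbitrary initial errors die out. **We do not prove that stronger reading under the hypotheses of [7], because it is false.** We give two counterexamples, one in which the known feature is seen too rarely, and one in which the axes of the noise change over time. Under hypotheses that exclude both, we prove the stronger conclusion by a short averaging argument.

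## 2 Linear SLAM

The features $\theta_1,\dots,\theta_N$ and the poses $s_t$ lie in $\mathbb R^d$. At time $t\ge1$ the vehicle applies a control $u_t$ and observes feature $n_t$:

$$s_t=s_{t-1}+u_t+\delta_t,\qquad z_t=\theta_{n_t}-s_t+\varepsilon_t. \tag{1}$$

The noises $\delta_t$ and $\varepsilon_t$ are independent zero-mean Gaussians with given positive definite covariances $P_t$ and $R_t$. The location $\theta_1$ is known.

The *schedule* $n_1,n_2,\dots$ is fixed, and $n_t$ is known to the filter. A random schedule is covered by conditioning on it, if it is independent of all other randomness. The computation of $E[z_t]$ in [7] likewise presumes that the schedule carries no information about the noise.

## 3 FastSLAM 2.0 With One Particle

The particle holds a pose $\tilde s_t$ and, for each mapped feature, a mean $\mu_{n,t}$ and a covariance $\Sigma_{n,t}$. Resampling a single particle has no effect.

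### 3.1 Updating The Pose And The Map

Write $n=n_t$ and $\Sigma=\Sigma_{n,t-1}$, and define the innovation and the gains by

$$\nu_t=z_t-\mu_{n,t-1}+\tilde s_{t-1}+u_t,\qquad A_t=P_t(P_t+R_t+\Sigma)^{-1},\qquad K_t=\Sigma(R_t+\Sigma)^{-1}. \tag{2}$$

The update is

$$\tilde s_t=\tilde s_{t-1}+u_t-A_t\nu_t+\xi_t,\qquad \mu_{n,t}=\mu_{n,t-1}+K_t\nu_t,\qquad \Sigma_{n,t}=(I-K_t)\Sigma, \tag{3}$$

where $\xi_t$ is independent zero-mean sampling noise. The other features are unchanged. These are equations (18) and (25)–(27) of [7], rewritten using $(Q^{-1}+P^{-1})^{-1}Q^{-1}=P(P+Q)^{-1}$. For invertible $\Sigma$, the covariance update reads

$$\Sigma_{n,t}^{-1}=\Sigma^{-1}+R_t^{-1}. \tag{4}$$

### 3.2 Initialization

A feature not yet in the map is created at its first sighting, at the measured offset from the vehicle. This is (3) with $A_t=0$, $K_t=I$ and $\Sigma_{n,t}=R_t$, the limit of infinite prior variance. The value of $\mu_{n,t-1}$ then plays no role.

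The known location can be used in two ways.

- The **anchored filter**, which is the one in [7], starts with $\mu_{1,0}=\theta_1$ and $\Sigma_{1,0}=0$. We call feature 1 the *anchor*. Other features may be in the initial map, with fixed positive definite covariances.
- The **registered filter** starts with an empty map, treats all features alike, and reports $\mu_{n,t}-\mu_{1,t}+\theta_1$ as the location of feature $n$.

Initial errors are assumed to have finite means. A start is *unbiased* if these means are all zero. The usual start, with a known pose and no mapped feature other than the anchor, is unbiased.

## 4 Convergence

As in [7], convergence in expectation means that expected errors tend to zero. Write

$$a_t=E[\tilde s_t-s_t],\qquad b_{n,t}=E[\mu_{n,t}-\theta_n].$$

All our results follow from the recursion below, in which $n=n_t$. It is derived in the appendix, where the theorems are also proved. Its first half is equation (32) of [7].

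$$a_t=a_{t-1}-A_t(a_{t-1}-b_{n,t-1}),\qquad b_{n,t}=b_{n,t-1}+K_t(a_{t-1}-b_{n,t-1}). \tag{5}$$

**Theorem 1.** *Consider any linear SLAM problem in which $\theta_1$ is known and every feature is observed infinitely often. With one particle, the reported map converges in expectation to the true map for*

*(a) the anchored filter with an unbiased start, and*

*(b) the registered filter with any initial pose.*

*In both cases the expected map is exactly correct as soon as every feature has been observed once.*

Removing an initial bias from the anchored filter requires two further notions.

We call the noise *regular* if, in some fixed basis, all $P_t$ and $R_t$ are diagonal, with diagonal entries in a fixed interval $[c,C]\subset(0,\infty)$. The basis need not be orthogonal. Any constant pair $P,R$ is regular: change coordinates so that $R=I$, and then diagonalize $P$ by an orthogonal map.

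For an integer $L\ge1$, let $T_L$ be the set of times $t$ such that $n_t=1$ and each of $2,\dots,N$ occurs among $n_{t+1},\dots,n_{t+L}$. These are the times at which a short tour of the map leaves the anchor.

**Theorem 2.** *Suppose that the noise is regular and that $\sum_{t\in T_L}1/t=\infty$ for some $L$. Then, from any start, the anchored filter satisfies $a_t\to0$ and $b_{n,t}\to0$ for all $n$.*

The series diverges whenever $T_L$ has positive lower density. This holds for some $L$ if all features are seen at bounded intervals, as when the vehicle repeats a loop of any size.

When the unknown features are seen at bounded intervals, the series condition is exactly what is needed.

**Theorem 3.** *Suppose that the noise is regular, that $N\ge2$, and that each of the features $2,\dots,N$ is observed in every $L$ consecutive steps. Start the anchored filter with only the anchor in its map and with $a_0\ne0$. Then it converges in expectation to the true map if and only if*

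$$\sum_{t:\,n_t=1}\frac1t=\infty.$$

*If the sum is finite, then $\liminf_t\|b_{n,t}\|>0$ for every $n\ge2$.*

## 5 Counterexamples

Both examples use the anchored filter with $N=2$ and only the anchor in the initial map. Both satisfy the hypotheses stated in [7].

**A rarely seen anchor.** Take $d=1$, $P_t=R_t=1$ and $a_0=1$. Observe the anchor at times $4,9,16,\dots$, and feature 2 at all other times. By Theorem 3 with $L=2$, the expected error $b_{2,t}$ stays bounded away from zero.

This locates a gap in the last step of the proof in [7], which passes from an error that keeps decreasing to an error that tends to zero. The feature gain decays like $1/t$, and the decreases can add up to less than the initial error.

The example also shows that Theorem 1(a) cannot be strengthened to convergence of the expected *absolute* error. Start from the exact pose. By (6) below, conditioning on $\delta_1$ has the same effect as an initial pose error of $-\delta_1$. Hence $E|\mu_{2,t}-\theta_2|\ge |b_{2,t}|\,E|\delta_1|$, where $b_{2,t}$ is the sequence above.

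**Noise with changing axes.** Take $d=2$ and $a_0=e_1$, where $e_1,e_2$ are the unit vectors, and repeat the schedule $1,1,2$. In the first step of each period use the positive definite matrices

$$P=\begin{pmatrix}2&-5\\-5&13\end{pmatrix},\qquad R=\begin{pmatrix}1&-3\\-3&11\end{pmatrix}.$$

In the second step use the same matrices with the coordinates exchanged. In the third use $P_t=R_t=I$.

By (5), the first step multiplies the expected pose error by $R(P+R)^{-1}$. For $w=(3,1)^T$ we have $(P+R)w=e_1$ and $Rw=2e_2$, so this step maps $e_1$ to $2e_2$. By symmetry, the second step maps $2e_2$ to $4e_1$. In the third step of period $j$, the gains are $K_t=I/j$ and $A_t=\gamma I$ with $0\le\gamma\le\frac12$.

By induction, at the end of period $j$ both expected errors are nonnegative multiples of $e_1$, with

$$\|a_{3j}\|\ge2^j,\qquad \|b_{2,3j}\|\ge 2^{j+1}/j.$$

The expected map diverges, although the schedule is periodic. Thus regularity cannot simply be dropped from Theorem 2. The example also contradicts Lemma 2 of [7], according to which each sighting of the anchor reduces the expected pose error. The matrix $R(P+R)^{-1}$ has its eigenvalues in $(0,1)$, but it is not symmetric and can lengthen vectors.

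## 6 Discussion

The convergence claim for FastSLAM 2.0 combines two properties. The first is that the filter creates no bias. This holds for every problem of Section 2, and follows from (5) by one induction.

The second is that the anchored filter removes a bias already present. This depends on the schedule and on the noise. For regular noise, Theorem 2 gives a sufficient condition, and Theorem 3 shows that it is necessary when the unknown features are seen at bounded intervals. We do not have an exact criterion for all schedules.

## Appendix

**Derivation of (5).** Let $\alpha_t=\tilde s_t-s_t$ and $\beta_{n,t}=\mu_{n,t}-\theta_n$. For $n=n_t$, equations (1)–(3) give

$$\begin{aligned}
\nu_t&=(\alpha_{t-1}-\delta_t)-\beta_{n,t-1}+\varepsilon_t,\\
\alpha_t&=(\alpha_{t-1}-\delta_t)-A_t\nu_t+\xi_t,\\
\beta_{n,t}&=\beta_{n,t-1}+K_t\nu_t.
\end{aligned} \tag{6}$$

The gains depend only on the schedule and the covariances, so they are not random. Taking expectations gives (5).

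**Proof of Theorem 1.** We claim that the pose and every mapped feature have expected error $a_0$ at all times. This holds at time 0, since in case (a) all these errors are zero and in case (b) the map is empty. A sighting of a mapped feature changes no expected error, because the difference in (5) vanishes. A sighting of a new feature has $A_t=0$ and $K_t=I$, and so gives $a_t=b_{n,t}=a_0$. This proves the claim. The reported location of a mapped feature therefore has expected error $a_0=0$ in case (a), and $b_{n,t}-b_{1,t}=0$ in case (b) once feature 1 is mapped. *qed.*

The rest of the appendix concerns biased starts of the anchored filter under regular noise. The updates commute with linear changes of coordinates, so we take $P_t$ and $R_t$ diagonal. We have $b_{1,t}=0$ throughout, and we set $b_{n,t}=0$ for features not yet mapped.

Suppose for now that the initial covariances are also diagonal, and enlarge $[c,C]$ to contain their nonzero entries. Then all gains are diagonal, and each coordinate of (5) is a scalar recursion

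$$a_t=(1-\gamma_t)a_{t-1}+\gamma_tb_{n,t-1},\qquad b_{n,t}=\kappa_ta_{t-1}+(1-\kappa_t)b_{n,t-1}, \tag{7}$$

with $\gamma_t,\kappa_t\in[0,1]$. Put $\rho=c/(3C)$.

**Lemma.** *At every step $\gamma_t\le1-\rho$, and $\gamma_t\ge\rho$ unless a feature is being created. At the $k$-th sighting of a feature other than the anchor, $\rho/k\le\kappa_t\le1/(\rho k)$.*

**Proof.** At creation, $\gamma_t=0$ and $\kappa_t=k=1$. Otherwise let $p,r\in[c,C]$ and $\sigma\in[0,C]$ be the relevant entries of $P_t$, $R_t$ and $\Sigma_{n,t-1}$. Then $\gamma_t=p/(p+r+\sigma)\in[\rho,1-\rho]$. For $n\neq1$ we have $\kappa_t=r^{-1}/(\sigma^{-1}+r^{-1})$. By (4), the denominator is a sum of $k$ or $k+1$ numbers in $[1/C,1/c]$. Hence $c/(C(k+1))\le\kappa_t\le C/(ck)$. *qed.*

**Proof of Theorem 2.** Fix a coordinate and let $m_t=\max(|a_t|,|b_{2,t}|,\dots,|b_{N,t}|)$. Since (7) takes convex combinations, $m_t$ is nonincreasing. Call its limit $m_\infty$.

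Let $t\in T_L$ and $m=m_{t-1}$. The sighting of the anchor gives $|a_t|\le(1-\rho)m$. Each later step puts weight at least $\rho$ on the previous pose error, and the rest on a number of magnitude at most $m$. Therefore

$$|a_{t+i}|\le(1-\rho^{i+1})\,m\qquad(0\le i\le L).$$

Each feature $n\ge2$ has a last sighting $t+i$ with $1\le i\le L$. Its gain there is at least $\rho/(t+L)$, so

$$|b_{n,t+L}|\le(1-\kappa_{t+i}\rho^{i})\,m\le\Big(1-\frac{\rho^{L+1}}{t+L}\Big)m.$$

The two bounds give $m_{t-1}-m_{t+L}\ge\rho^{L+1}m_\infty/(t+L)$. Summing over $T_L$,

$$\rho^{L+1}m_\infty\sum_{t\in T_L}\frac1{t+L}\;\le\;\sum_{t\ge1}(m_{t-1}-m_{t+L})\;\le\;(L+1)\,m_0 .$$

The series on the left diverges, so $m_\infty=0$. This proves the theorem for diagonal initial covariances, and in particular when only the anchor is mapped initially.

For general initial covariances, stack $a_t,b_{2,t},\dots,b_{N,t}$ into a vector $x_t$, and write (5) as $x_t=W'_tx_{t-1}$. Let $W_t$ be the corresponding matrix when the nonzero initial covariances are replaced by $I$. The argument above can begin at any time and from any vector. So in the maximum norm $\|W_t\|\le1$, and $W_t\cdots W_{\tau+1}\to0$ for every $\tau$.

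By (4), after $k$ sightings of a feature $n\ge2$, its covariances $\Sigma$ and $\Sigma'$ in the two filters are $O(1/k)$, and their inverses differ by a fixed matrix. Thus $\Sigma'-\Sigma=\Sigma'(\Sigma^{-1}-\Sigma'^{-1})\Sigma=O(k^{-2})$. The matrices inverted in (2) are at least $cI$, so the gains at the next sighting also differ by $O(k^{-2})$. Hence $\eta_t=\|W'_t-W_t\|$ is summable, and $\|x_t\|\le B:=\|x_0\|\prod_j(1+\eta_j)<\infty$. It follows that

$$\|x_t\|\le\|W_t\cdots W_{\tau+1}x_\tau\|+B\sum_{j>\tau}\eta_j .$$

Let $t\to\infty$ and then $\tau\to\infty$. *qed.*

**Proof of Theorem 3.** Every sighting time of the anchor belongs to $T_L$, so a divergent sum gives convergence by Theorem 2.

Suppose the sum is finite. Choose a coordinate in which $a_0\ne0$. By symmetry we may assume $a_0>0$. By (7) and $\gamma_t<1$, the value $a_t$ stays positive, and each $b_{n,t}$ with $n\ge2$ is positive from its first sighting on. So $\ell_t=\min_{n\ge2}b_{n,t}$ is positive for $t\ge L$.

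Fix $t\ge L$. By this time each feature $n\ge2$ has been seen at least $\lfloor t/L\rfloor\ge t/(2L)$ times. By the Lemma, all later steps have feature gain at most $\bar\kappa=2L/(\rho t)$ and pose gain at least $\rho$. Define

$$g_i=(1-\rho)^i\ell_t,\qquad f_i=\ell_t-\bar\kappa\sum_{j<i}g_j .$$

If the anchor is not seen at times $t+1,\dots,t+i$, then

$$\ell_{t+i}\ge f_i,\qquad a_{t+i}\ge f_i-g_i .$$

Indeed, this holds for $i=0$. If it holds for $i$ and the next sighting is not of the anchor, then by (7) the updated feature error is at least $f_i-\bar\kappa g_i=f_{i+1}$. The updated pose error is at least $f_i-(1-\rho)g_i\ge f_{i+1}-g_{i+1}$.

Now $\sum_jg_j=\ell_t/\rho$, and a sighting of the anchor leaves the map unchanged. With $D=2L/\rho^2$, we therefore have $\ell_\tau\ge(1-D/t)\,\ell_t$ for all $\tau\ge t$ up to and including the next sighting of the anchor, and for all $\tau\ge t$ if there is none.

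Choose an integer $t_0>D$, and let $t_1<t_2<\cdots$ be the later sighting times of the anchor. Applying the last bound at $t_0,t_1,\dots$ in turn gives, for every $\tau\ge t_0$,

$$\ell_\tau\ge\ell_{t_0}\prod_{j\ge0}\Big(1-\frac D{t_j}\Big).$$

The product is positive because $\sum_j1/t_j<\infty$. *qed.*

**Remark.** Equation (27) of [7] updates the feature from the predicted pose, and we have followed it. If the sampled pose $\tilde s_t$ is used instead, $K_t$ becomes $K_t(I-A_t)$ in (5). The proof of Theorem 1 is unchanged. The Lemma holds with $\rho^2$ in place of $\rho$, so Theorems 2 and 3 and the first counterexample also stand. In the second counterexample, the lower bound on $\|b_{2,3j}\|$ is halved.
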